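\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\N{{\rm N}}
\def\oP{o_{\rm P}}
\def\OP{O_{\rm P}}
\def\bxi{{\bm\xi}}
\def\bth{{\bm\theta}}
\def\btau{{\bm\tau}}

\title{\large\bf A short derivation of the Akaike information criterion\\ for segmented regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmented regression model can be fitted with or without requiring its pieces to join at the change-points.
\cite{NakN25} found that AIC should charge 2 for a change-point in the first case and, under shrinking changes, 6 in the second.
In this paper, we obtain both values from one Taylor expansion of the log-likelihood.
The displacement of each change-point is measured by the information in the observations it misclassifies.
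The continuity constraint makes this displacement negligible.
Without the constraint, it converges to the maximizer of a Brownian motion with drift, and the penalty is read off from a tangent line to the curve $3/(4\lambda)$.
Neither a profile likelihood nor the distribution of the maximizer is needed.
The same proof shows that the penalty is also 6 when the true regression function is continuous but the constraint is not imposed.
\end{abstract}

\section{Introduction}\label{sec1}

Segmented regression describes a trend by several curves, each valid on an interval whose endpoints are estimated from the data.
When adjacent curves are required to meet, it is the joinpoint regression used to monitor disease rates (\citealt{KimFFM00}).
When they are not, it is the threshold regression of econometrics (\citealt{Han00}).
The simplest example is
\begin{align*}
y_i=\sum_{k=1}^{m+1}I_{(\tau^{[k-1]},\tau^{[k]}]}(x_i)(\theta_1^{[k]}+\theta_2^{[k]}x_i)+\epsilon_i,
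\end{align*}
which has $m$ unknown change-points and $p=2$ coefficients per segment.

The two ways of fitting lead to different asymptotic theories.
Under the continuity constraint, the estimators are asymptotically normal (\citealt{Fed75}; \citealt{KimK08}).
With shrinking jumps, the change-point estimator behaves like the maximizer of a Brownian motion with drift (\citealt{CsoH97}; \citealt{Han00}), whose distribution goes back to \cite{BhaB76}.
For a linear model with one change-point, \cite{HidLS19} showed that omitting a valid continuity constraint leads to a cube-root rate and a time-changed version of the same process.

This difference carries over to model selection.
The AIC penalty of 6 per change-point appears in \cite{KurT11} and \cite{Nin15}, and \cite{OzaN23} extended the approach to the Cox model.
\cite{GroHH26} studied step functions with jumps of fixed size, where the limit is compound Poisson.
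For segmented generalized nonlinear models, the main result of \citet[Theorems 3 and 5]{NakN25} is that the asymptotic bias of the maximum log-likelihood is
\begin{align}
\E[c^{\rm limit}]=
\begin{cases}
p(m+1) & \text{(continuous model)},\\
3m+p(m+1) & \text{(discontinuous model, shrinking changes)}.
\end{cases}
\label{main}
\end{align}
They develop the two cases separately.
In the second, they profile out the coefficients, compare the profiled estimators at nearby and at distant change-points, expand again for an independent sample, and take the final Brownian expectations from \cite{Nin15}.

The purpose of this paper is to give a simpler and self-contained proof of \eqref{main}.
There are three simplifications.
First, we expand around the true coefficients, so that no profiled estimator appears and one expansion serves both models and both samples.
Second, we measure each change-point on an information scale, so that one inequality gives all the rates of convergence and the Brownian limit has no parameters.
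Third, we obtain the constant 3 from a tangent line, without integrating a density.
The last step adapts the argument used by \cite{Pim14} for Brownian motion with parabolic drift, and the information scale is a general form of the time change visible in \cite{HidLS19}.
The dyadic bound in Lemma \ref{lem2} is a standard device; see \cite{KimP90}.

Section \ref{sec2} sets up the model and proves consistency and the common expansion.
Sections \ref{sec3} and \ref{sec4} deduce the two lines of \eqref{main}, and Section \ref{sec5} summarizes.
The Appendix contains the proof of a classical maximal inequality and an example concerning the range of the change-points.

\section{Preparation}\label{sec2}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$.
The variable $x$ lies in a known bounded interval $(\tau^{[0]},\tau^{[m+1]}]$, and the conditional density of $y$ is
\begin{gather*}
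f(y\mid x;\bxi)=\exp\{y\mu(\bxi;x)-a(\mu(\bxi;x))+b(y)\},\\
\mu(\bxi;x)=\sum_{k=1}^{m+1}I_{(\tau^{[k-1]},\tau^{[k]}]}(x)\phi(x;\bth^{[k]}).
\end{gather*}
Here $\bxi=(\bth,\btau)$, each $\bth^{[k]}$ ranges over a compact set $\Theta\subset\mathbb R^p$, and $\phi$ is of class $C^2$.
The exponential family is nondegenerate, and $\phi$ maps $[\tau^{[0]},\tau^{[m+1]}]\times\Theta$ into the interior of its natural parameter space.
Thus the conditional moments of $y$ are bounded, and $a''$ is bounded above and away from zero wherever we evaluate it.
True values carry an asterisk.
The true change-points are fixed and distinct, and $\btau$ ranges over a fixed set $\mathcal T$ of ordered vectors containing a neighborhood of $\btau^*$.
We write $\|h\|_2^2=\E[h(x)^2]$.
The positive constants $C$ and $\kappa$ do not depend on $n$ and may change from line to line, and $n$ is always taken sufficiently large.

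Put $h_\bxi=\mu(\bxi;\cdot)-\mu(\bxi^*;\cdot)$ and $e=y-a'(\mu(\bxi^*;x))$, so that $\E[e\mid x]=0$ and $\E[e^2\mid x]=v(x)\equiv a''(\mu(\bxi^*;x))$.
The log-likelihood ratio is
\begin{align}
L(\bxi)\equiv\sum_{i=1}^n\log\frac{f(y_i\mid x_i;\bxi)}{f(y_i\mid x_i;\bxi^*)}
=\sum_{i=1}^n\Big\{e_ih_\bxi(x_i)-\frac12a''(\bar\mu_i)h_\bxi(x_i)^2\Big\},
\label{lik}
\end{align}
where $\bar\mu_i$ lies between $\mu(\bxi;x_i)$ and $\mu(\bxi^*;x_i)$ and does not depend on $y_i$.
Let $\hat\bxi$ be any measurable maximizer of $L$ over the admissible parameters.
In the discontinuous model all parameters are admissible.
In the continuous model the admissible parameters, which include $\bxi^*$, are those with
\begin{align}
\phi(\tau^{[k]};\bth^{[k]})=\phi(\tau^{[k]};\bth^{[k+1]})\qquad(k=1,\ldots,m).
\label{con}
\end{align}
A tilde marks a quantity computed from an independent copy of the sample.
Following \cite{NakN25}, we define $c^{\rm limit}$ as the limit in distribution of
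\begin{align*}
c_n=L(\hat\bxi)-\tilde L(\hat\bxi).
\end{align*}
The penalty term of AIC is $2\E[c^{\rm limit}]$.

\begin{asm}\label{asm1}
Either $\bth^*$ is fixed, and we put $\rho_n=1$, or the changes shrink:
$\bth^{[k+1]*}-\bth^{[k]*}=\rho_n\bm\Delta^{[k]}$ with fixed $\bm\Delta^{[k]}$, $\rho_n=\alpha_n^{-1/2}$, $\alpha_n\to\infty$ and $\alpha_n=o(n)$.
In both cases, $\bth^*$ converges to an interior point $\bth^\circ$ of $\Theta^{m+1}$.
\end{asm}

\noindent
In particular, $n\rho_n^2\to\infty$.
Let $\delta^{[k]}=\phi(\cdot;\bth^{[k+1]*})-\phi(\cdot;\bth^{[k]*})$.
Then $\delta^{[k]}/\rho_n$ converges uniformly to a $C^1$ function $\gamma^{[k]}$, equal to $\delta^{[k]}$ in the fixed case and to $\bm\Delta^{[k]\T}\partial_\bth\phi(\cdot;\bth^{[1]\circ})$ in the shrinking case.

\begin{asm}\label{asm2}
Near each $\tau^{[k]*}$, $x$ has a continuous positive density $q$.
Moreover, $\gamma^{[k]}$ and its derivative do not both vanish at $\tau^{[k]*}$.
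\end{asm}

\begin{asm}\label{asm3}
The inequality $\|\mu(\bth,\btau;\cdot)-\mu(\bth^*,\btau;\cdot)\|_2\ge\kappa\|\bth-\bth^*\|$ holds for all $\bth$ at $\btau=\btau^*$, and, in the shrinking case, at every $\btau\in\mathcal T$.
\end{asm}

These assumptions spell out the setting of \cite{NakN25}, including conditions that their proofs use without listing.
If $\bth^*$ is fixed or $\phi$ is linear in $\bth$, Assumption \ref{asm2} is exactly their Assumption 1.
Otherwise it is that assumption at leading order.
Their proof needs this too, because the Brownian limit on their scale $\alpha_n/n$ has variance proportional to $\gamma^{[k]}(\tau^{[k]*})^2$.

At $\btau^*$, Assumption \ref{asm3} holds if the model with known change-points is identifiable at $\bth^\circ$ and has nonsingular information there, both of which they use.
Indeed, a sequence violating it would tend to $\bth^\circ$, and a limit of its directions from $\bth^*$ would be a null vector of the information.
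The inequality then extends to a neighborhood of $\btau^*$, since its squared left side changes by at most $C\|\btau-\btau^*\|\|\bth-\bth^*\|^2$.
So $\mathcal T$ is unrestricted in the fixed case.
In the shrinking case it can always be a fixed neighborhood of $\btau^*$, which is larger than the range $\btau-\btau^*=O(\alpha_n/n)$ over which they maximize.
For polynomial segments and a density bounded below, it can consist of all $\btau$ whose segment lengths exceed a given positive number.
The Appendix shows that some restriction is necessary.

All our uniform estimates come from the following classical inequality, proved in the Appendix.

\begin{lem}\label{lem1}
Let $(x_i,\zeta_i)$ be independent copies of a pair $(x,\zeta)$ with $\E[\zeta^4]<\infty$.
For $r\in\{2,4\}$, with $J$ ranging over all intervals $(t,t']$ and $C$ universal,
\begin{align*}
\E\bigg[\sup_J\Big|\sum_{i=1}^n\{\zeta_iI_J(x_i)-\E[\zeta I_J(x)]\}\Big|^r\bigg]\le C\,\E\bigg[\Big(\sum_{i=1}^n\zeta_i^2\Big)^{r/2}\bigg].
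\end{align*}
\end{lem}

\begin{thm}\label{thm1}
Under Assumptions \ref{asm1}--\ref{asm3}, $\hat\bxi-\bxi^*=\oP(1)$.
\end{thm}

\begin{proof}
We have $\|\bth-\bth^*\|\le C(\|h_\bxi\|_2+\rho_n)$.
This is trivial in the fixed case, and otherwise follows from Assumption \ref{asm3} and $|h_{(\bth^*,\btau)}|\le C\rho_n$.
Hence each of the at most $2m+1$ pieces $\phi(\cdot;\bth^{[j]})-\phi(\cdot;\bth^{[k]*})$ of $h_\bxi$, and its square, has $C^1$ norm at most $C(\|h_\bxi\|_2+\rho_n)$.
Bound $a''$ from below in \eqref{lik}, integrate by parts on each piece, and apply Lemma \ref{lem1} with $\zeta=e$ and $\zeta=1$.
This gives, uniformly in $\bxi$,
\begin{align*}
L(\bxi)\le-\kappa n\|h_\bxi\|_2^2+\OP(\sqrt n)(\|h_\bxi\|_2+\rho_n).
\end{align*}
Since $L(\hat\bxi)\ge0$ and $\sqrt n\rho_n\to\infty$, we get $\|h_{\hat\bxi}\|_2=\oP(\rho_n)$.
In particular, $\|\hat\bth-\bth^*\|\le C\rho_n$ with probability tending to one, and we work on this event.

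Fix arbitrarily short disjoint open intervals around the true change-points.
If the $k$th contains no estimated change-point, then on it, for some $j$,
\begin{align*}
h_{\hat\bxi}/\rho_n=\psi-I_{(\tau^{[k]*},\infty)}\delta^{[k]}/\rho_n,\qquad
\psi=\{\phi(\cdot;\hat\bth^{[j]})-\phi(\cdot;\bth^{[k]*})\}/\rho_n.
\end{align*}
In the supremum norm, $\psi$ is within $o(1)$ of a fixed compact set of $C^1$ functions.
This set is $\{\phi(\cdot;\bm\beta)-\phi(\cdot;\bth^{[k]*}):\bm\beta\in\Theta\}$ in the fixed case and $\{\bm\beta^\T\partial_\bth\phi(\cdot;\bth^{[1]\circ}):\|\bm\beta\|\le C\}$ in the shrinking case.
By Assumption \ref{asm2}, $I_{(\tau^{[k]*},\infty)}\gamma^{[k]}$ has a jump or a kink, so its $L^2$ distance from that set on the interval is positive.
Thus $\|h_{\hat\bxi}\|_2\ge\kappa\rho_n$, an event whose probability tends to zero.

Each of the $m$ intervals therefore contains one of the $m$ ordered estimates with probability tending to one, that is, $\hat\btau-\btau^*=\oP(1)$.
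Finally, Assumption \ref{asm3} at $\btau^*$ gives $\kappa\|\hat\bth-\bth^*\|\le\|h_{\hat\bxi}\|_2+C\|\hat\btau-\btau^*\|^{1/2}=\oP(1)$.
\end{proof}

From now on, Assumptions \ref{asm1}--\ref{asm3} are in force, and $t$ ranges over a small fixed interval around $\tau^{[k]*}$.
Let $Q^{[k]}(t)$ be the value of $L$ when the $k$th change-point is $t$ and all other parameters are true.
Then $L(\bth^*,\btau)=\sum_kQ^{[k]}(\tau^{[k]})$ near $\btau^*$.
By \eqref{lik}, $Q^{[k]}(t)$ is the sum, over the observations between $\tau^{[k]*}$ and $t$, of
\begin{align}
\zeta=\pm e\,\delta^{[k]}(x)-\frac12a''(\bar\mu)\delta^{[k]}(x)^2,
\label{zeta}
\end{align}
where the sign and $\bar\mu$ are determined by $x$.
Our local coordinates are
\begin{align*}
\bm u=\sqrt n(\bth-\bth^*),\qquad s^{[k]}(t)=n\int_{\tau^{[k]*}}^tv(x)\delta^{[k]}(x)^2q(x)\,dx.
\end{align*}
The information scale $s^{[k]}$ is nonrandom, continuous and nondecreasing.

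\begin{lem}\label{lem2}
For each $k$, omitting the superscript, and each $S>0$,
\begin{align*}
\E\Big[\sup_{|s(t)|\le S}|Q(t)|\Big]\le C(\sqrt S+S),\qquad\sup_t\{Q(t)+\kappa|s(t)|\}=\OP(1).
\end{align*}
\end{lem}

\begin{proof}
By \eqref{zeta}, $-C|s(t)|\le\E[Q(t)]\le-2\kappa|s(t)|$ and $\E[\zeta^2\mid x]\le Cv(x)\delta(x)^2$.
Lemma \ref{lem1}, applied to $\zeta I_{\{|s(x)|\le S\}}$, gives $\E[\sup_{|s(t)|\le S}|Q(t)-\E[Q(t)]|^2]\le CS$, and the first claim follows.
Chebyshev's inequality on $\{|s|\le S\}$ and on the sets $\{2^{j-1}S<|s|\le2^jS\}$, $j\ge1$, gives
\begin{align*}
\P\big(Q(t)-\E[Q(t)]>\kappa(S+|s(t)|)\text{ for some }t\big)\le\sum_{j\ge0}\frac{C2^jS}{(\kappa2^{j-1}S)^2}\le\frac CS.
\end{align*}
Outside this event, $Q+\kappa|s|\le\kappa S$ everywhere.
\end{proof}

Let $\bm z=\partial_\bth\mu(\bxi^*;x)$, $\bm w_n=n^{-1/2}\sum_ie_i\bm z_i$ and $\bm T=\lim_n\E[v(x)\bm z\bm z^\T]$.
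Letting $\bth\to\bth^*$ in Assumption \ref{asm3} shows that $\bm T$ is positive definite.
By Lyapunov's central limit theorem, $\bm w_n$ converges in distribution to $\bm w\sim\N(\bm0,\bm T)$.
We approximate $L$ by
\begin{align*}
M(\bxi)=\bm u^\T\bm w_n-\frac12\bm u^\T\bm T\bm u+\sum_{k=1}^mQ^{[k]}(\tau^{[k]}).
\end{align*}

\begin{lem}\label{lem3}
For any $\varepsilon_n\to0$, uniformly in $\|\bxi-\bxi^*\|\le\varepsilon_n$,
\begin{align*}
L(\bxi)=M(\bxi)+\oP(1)\Big(1+\|\bm u\|^2+\sum_{k=1}^m|s^{[k]}(\tau^{[k]})|\Big).
\end{align*}
\end{lem}

\begin{proof}
Expand $L(\bth,\btau)$ to second order in $\bth$ around $\bth^*$, keeping $\btau$ fixed.
The constant term is $\sum_kQ^{[k]}(\tau^{[k]})$.
Let $B_n$ be the set of points within $\varepsilon_n$ of a true change-point, so that $\P(x\in B_n)\le C\varepsilon_n$.

The Hessian of one summand is bounded by $C(1+|y|)$.
For $x\notin B_n$, it differs from its value at $\bxi^*$ by $o(1)(1+|y|)$, by uniform continuity.
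By the law of large numbers, the Hessian of $L$ is therefore $-n\{\bm T+\oP(1)\}$ uniformly.

The gradient at $(\bth^*,\btau)$ is $\sqrt n\bm w_n$ plus, for each $k$, a sum over the observations between $\tau^{[k]*}$ and $\tau^{[k]}$.
Its summand $\bm\eta$ is the change in the score when an observation is assigned to the wrong side of $\tau^{[k]*}$.
A score is a bounded function of $x$ times $y-a'(\phi)$, so $\|\bm\eta\|\le C(1+|y|)$ and $\|\E[\bm\eta\mid x]\|\le C|\delta^{[k]}(x)|$.
By Lemma \ref{lem1}, applied to the coordinates of $\bm\eta I_{B_n}(x)$, the centered sum is uniformly $\OP(\sqrt{n\varepsilon_n})$.
By the Cauchy--Schwarz inequality, its mean has norm at most $C(n\varepsilon_n|s^{[k]}(\tau^{[k]})|)^{1/2}$.
The linear term is thus
\begin{align*}
\bm u^\T\bm w_n+\OP(\sqrt{\varepsilon_n})\|\bm u\|\Big(1+\sum_{k=1}^m|s^{[k]}(\tau^{[k]})|^{1/2}\Big),
\end{align*}
and this error has the required form.
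\end{proof}

Call a sequence of possibly random parameter values $\bxi$ \emph{local} if $\bxi-\bxi^*=\oP(1)$ and its coordinates $\bm u$ and $s^{[k]}(\tau^{[k]})$ are $\OP(1)$.
Denote the coordinates of $\hat\bxi$ by $\hat{\bm u}$ and $\hat s^{[k]}$.

\begin{thm}\label{thm2}
In both models, $\hat\bxi$ is local, $M(\hat\bxi)\ge M(\bxi)-\oP(1)$ for every admissible local $\bxi$, and
\begin{align}
c_n=\hat{\bm u}^\T(\bm w_n-\tilde{\bm w}_n)+\sum_{k=1}^m\{Q^{[k]}(\hat\tau^{[k]})-\tilde Q^{[k]}(\hat\tau^{[k]})\}+\oP(1).
\label{rep}
\end{align}
\end{thm}

\begin{proof}
By Theorem \ref{thm1}, Lemma \ref{lem3} applies at $\hat\bxi$ with probability tending to one if $\varepsilon_n$ decreases slowly enough.
Together with Lemma \ref{lem2} and the positive definiteness of $\bm T$, it yields
\begin{align*}
0\le L(\hat\bxi)\le\OP(1)-\{\kappa-\oP(1)\}\Big(\|\hat{\bm u}\|^2+\sum_{k=1}^m|\hat s^{[k]}|\Big).
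\end{align*}
Hence $\hat\bxi$ is local.
Lemma \ref{lem3} is uniform and holds for both samples, so $L-M$ and $\tilde L-\tilde M$ are $\oP(1)$ along every local sequence.
The other two claims follow.
\end{proof}

\section{AIC for continuous segmented regression models}\label{sec3}

Under \eqref{con}, a change-point cannot move far enough on the information scale to contribute to \eqref{rep}.

\begin{thm}\label{thm3}
Under Assumptions \ref{asm1}--\ref{asm3}, in the continuous model with fixed $\bth^*$, the limit $c^{\rm limit}$ exists and $\E[c^{\rm limit}]=p(m+1)$.
\end{thm}

\begin{proof}
Each $\delta^{[k]}$ has a simple zero at $\tau^{[k]*}$.
By the implicit function theorem, \eqref{con} is equivalent near $\bxi^*$ to $\btau=\btau(\bth)$ for a $C^1$ map.
On its graph, $\bm u=\OP(1)$ implies
\begin{align*}
|s^{[k]}(\tau^{[k]})|\le Cn|\tau^{[k]}-\tau^{[k]*}|^3=\OP(n^{-1/2}),
\end{align*}
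so $Q^{[k]}(\tau^{[k]})$ and $\tilde Q^{[k]}(\tau^{[k]})$ are $\oP(1)$ by Lemma \ref{lem2}.
In Theorem \ref{thm2}, compare $\hat\bxi$ with the point of the graph at which $\bm u=\bm T^{-1}\bm w_n$.
This gives $(\hat{\bm u}-\bm T^{-1}\bm w_n)^\T\bm T(\hat{\bm u}-\bm T^{-1}\bm w_n)=\oP(1)$.
By \eqref{rep}, $c^{\rm limit}=\bm w^\T\bm T^{-1}(\bm w-\tilde{\bm w})$, whose mean is ${\rm tr}(\bm T^{-1}\bm T)=p(m+1)$.
\end{proof}

\noindent
The criterion for the continuous model is therefore
\begin{align*}
\text{AIC}=-2\sum_{i=1}^n\log f(y_i\mid x_i;\hat\bxi)+2p(m+1).
\end{align*}

\section{AIC for discontinuous segmented regression models}\label{sec4}

We now drop \eqref{con} and suppose that
\begin{align}
\delta^{[k]}(\tau^{[k]*})\to0\qquad(k=1,\ldots,m).
\label{small}
\end{align}
This is automatic under shrinking changes, and it also holds for a fixed continuous regression function.

On any interval where $s^{[k]}$ is constant, $\delta^{[k]}$ vanishes and $Q^{[k]}$ is constant.
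We can therefore write $Q^{[k]}(t)=V_n^{[k]}(s^{[k]}(t))$.
By Assumption \ref{asm2} and $n\rho_n^2\to\infty$, we have $|s^{[k]}(t)|\to\infty$ for each fixed $t\ne\tau^{[k]*}$.
Thus, for every $S$, the domain of $V_n^{[k]}$ eventually contains $[-S,S]$, and the interval $\{t:|s^{[k]}(t)|\le S\}$ shrinks to $\tau^{[k]*}$.

\begin{lem}\label{lem4}
Under \eqref{small}, $(\bm w_n,V_n^{[1]},\ldots,V_n^{[m]})$ converges in distribution, with respect to uniform convergence on compact sets, to $(\bm w,V^{[1]},\ldots,V^{[m]})$.
Here $V^{[k]}(s)=W^{[k]}(s)-|s|/2$, and the $W^{[k]}$ are two-sided standard Brownian motions, independent of each other and of $\bm w$.
\end{lem}

\begin{proof}
Fix $S$ and omit $k$.
By \eqref{small}, $\delta\to0$ uniformly on $\{|s|\le S\}$.
By \eqref{zeta}, the conditional moments of $\zeta$ of orders $1$, $2$ and $4$ on this set are $v\delta^2$ times $-1/2+o(1)$, $1+o(1)$ and $o(1)$, respectively.
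Consider a cell of length $l$ in $[0,S]$ or $[-S,0]$.
The increment of $V_n$ across it, taken away from the origin, is $\sum_i\zeta_iI_J(x_i)$ for an interval $J$ with
\begin{align*}
n\E[\zeta I_J(x)]\to-l/2,\qquad n\E[\zeta^2I_J(x)]\to l,\qquad n\E[\zeta^4I_J(x)]\to0.
\end{align*}
Two such sums over disjoint intervals have covariance $O(1/n)$.
By the Cauchy--Schwarz inequality, the covariance with $\bm w_n$ is $\sqrt n\E[e\bm z\zeta I_J(x)]=O(\P(x\in J)^{1/2})\to0$.
Lyapunov's theorem now gives the finite-dimensional convergence.

It remains to find finite partitions of $[-S,S]$ on whose cells the oscillations are arbitrarily small with arbitrarily high limiting probability (\citealt{Van00}, Theorem 18.14).
Use $2S/l$ cells of length $l\le1$, with $S/l$ an integer.
By Lemma \ref{lem1} with $r=4$, the oscillation on one cell has fourth moment at most $Cl^2+o(1)$.
Hence some oscillation exceeds $\varepsilon$ with probability at most $CSl/\varepsilon^4+o(1)$, and we let $l\to0$.
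\end{proof}

\begin{lem}\label{lem5}
Almost surely, $W(s)-|s|/2$ has a unique maximizer $\sigma$, and $\E[W(\sigma)]=\E[|\sigma|]=3$.
\end{lem}

\begin{proof}
For $\lambda>0$, $\sup_{s\ge0}\{W(s)-\lambda s\}$ is exponentially distributed with rate $2\lambda$ (\citealt{KarS91}, Section 3.5).
So $F(\lambda)=\sup_{s\in\mathbb R}\{W(s)-\lambda|s|\}$ is the larger of two independent such variables, and $\E[F(\lambda)]=3/(4\lambda)$.

A maximizer exists because $W(s)-|s|/2$ is continuous and tends to $-\infty$.
Any measurable choice $\sigma$ satisfies
\begin{align*}
W(\sigma)-\lambda|\sigma|\le F(\lambda),\qquad\text{with equality at }\lambda=1/2.
\end{align*}
Taking $\lambda=1/4$ gives $|\sigma|\le4F(1/4)$, so $|\sigma|$ and $W(\sigma)$ are integrable.
The line $\lambda\mapsto\E[W(\sigma)]-\lambda\E[|\sigma|]$ thus lies below the curve $3/(4\lambda)$ and touches it at $\lambda=1/2$.
It must be the tangent $3-3\lambda$, which gives both expectations.

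In particular, the smallest and largest values of $|\sigma|$ among maximizers have the same mean, so they agree almost surely.
The two one-sided suprema differ almost surely, and uniqueness follows.
\end{proof}

\begin{thm}\label{thm4}
Under Assumptions \ref{asm1}--\ref{asm3} and \eqref{small}, in the discontinuous model, the limit $c^{\rm limit}$ exists and $\E[c^{\rm limit}]=3m+p(m+1)$.
\end{thm}

\begin{proof}
Every fixed $(\bm u,\bm s)$ is, for large $n$, the coordinate vector of an admissible local sequence.
Writing $M$ in these coordinates, Theorem \ref{thm2} gives $M(\hat{\bm u},\hat{\bm s})\ge M(\bm u,\bm s)-\oP(1)$.
By tightness, every subsequence has a further subsequence along which $(\hat{\bm u},\hat{\bm s})$ converges in distribution jointly with the objects of Lemma \ref{lem4} and their copies.
The inequality passes to the limit for all rational $(\bm u,\bm s)$, so the limit of $(\hat{\bm u},\hat{\bm s})$ maximizes the continuous function
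\begin{align*}
\bm u^\T\bm w-\frac12\bm u^\T\bm T\bm u+\sum_{k=1}^mV^{[k]}(s^{[k]}).
\end{align*}
By Lemma \ref{lem5}, this limit is $(\bm T^{-1}\bm w,\sigma^{[1]},\ldots,\sigma^{[m]})$ whatever the subsequence, where $\sigma^{[k]}$ maximizes $V^{[k]}$.
The drifts cancel in \eqref{rep}, leaving
\begin{align*}
c^{\rm limit}=\bm w^\T\bm T^{-1}(\bm w-\tilde{\bm w})+\sum_{k=1}^m\{W^{[k]}(\sigma^{[k]})-\tilde W^{[k]}(\sigma^{[k]})\}.
\end{align*}
The first term has mean $p(m+1)$, and each $W^{[k]}(\sigma^{[k]})$ has mean $3$.
By independence, $\tilde W^{[k]}(\sigma^{[k]})$ has second moment $\E[|\sigma^{[k]}|]<\infty$ and mean $0$.
\end{proof}

\noindent
The criterion for the discontinuous model is therefore
\begin{align*}
\text{AIC}=-2\sum_{i=1}^n\log f(y_i\mid x_i;\hat\bxi)+6m+2p(m+1).
\end{align*}
For shrinking jumps with $\gamma^{[k]}(\tau^{[k]*})\ne0$, the bound $\hat s^{[k]}=\OP(1)$ means that $\hat\btau-\btau^*=\OP(\alpha_n/n)$.
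With probability tending to one, a maximizer over $\|\btau-\btau^*\|\le K_n\alpha_n/n$ in $\mathcal T$ is then a maximizer over all of $\mathcal T$, however slowly $K_n\to\infty$.
Theorem \ref{thm4} thus also covers the localized definition of $c^{\rm limit}$ used in Theorem 5 of \cite{NakN25}.

\section{Summary and discussion}\label{sec5}

We have derived both penalties of \cite{NakN25} from the single representation \eqref{rep}.
The regression coefficients contribute $p(m+1)$ to the bias in either model.
A constrained change-point stays at the origin of its information scale and adds nothing further, whereas a free one maximizes a Brownian motion with drift and adds 3.
Since Theorem \ref{thm4} includes continuous true regression functions, both criteria are justified when the two fits are compared on data from a joinpoint model.

As in their paper, the bias is the mean of a limit in distribution.
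Convergence of $\E[c_n]$ itself would require uniform integrability, which we have not studied.
For jumps of fixed nonzero size, Theorem \ref{thm2} remains valid, but Lemma \ref{lem4} does not apply and the value 3 is not claimed.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem1}}

An interval is a difference of two half-lines, so it suffices to take $J=(-\infty,t]$.
By symmetrization (\citealt{VanW96}, Lemma 2.3.1), the left side is then at most $2^r\E[\sup_t|\sum_i\omega_i\zeta_iI_{\{x_i\le t\}}|^r]$, where the $\omega_i$ are independent fair signs, independent of the data.
Condition on the data and sort them by $x_i$.
The sums become partial sums of independent centered variables.
By Doob's inequality, the conditional expectation is at most $\{r/(r-1)\}^r$ times the $r$th moment of $\sum_i\omega_i\zeta_i$.
For $r\in\{2,4\}$, expanding the power bounds this moment by $3(\sum_i\zeta_i^2)^{r/2}$.

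\subsection*{Necessity of restricting the change-points under shrinking changes}

The following is an instance of the familiar boundary effect in change-point analysis (\citealt{CsoH97}); it is not used in the proofs above.
Let $p=m=1$, $\phi(x;\theta)=\theta$ and $\Theta=[-1,1]$, with $x$ uniform on $(0,1]$ and standard Gaussian errors.
Take $\tau^*=1/2$ and $\bth^*=(0,\rho_n)$, and allow every $\tau\in(0,1)$.

Let $U_j$ be the sum of the errors at the $j$ smallest $x_i$.
With probability tending to one, at least $n/4$ of the $x_i$ lie below $1/2$.
On this event, for $j\le n/4$ with $|U_j|\le j$, put $\tau$ at the $j$th smallest $x_i$ and $\bth=(U_j/j,0)$.
Then $L(\bxi)=U_j^2/(2j)+L(\bm0,\tau^*)$, and $L(\bm0,\tau^*)=\OP(n\rho_n^2)$.

By the law of the iterated logarithm, the maximum of $U_j^2/(2j)$ over these $j$ tends to infinity in probability, and its distribution does not involve $\rho_n$.
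So if $n\rho_n^2\to\infty$ slowly enough, $L(\hat\bxi)\to\infty$ in probability.
On the other hand, $\E[\exp\tilde L(\hat\bxi)]=1$ gives $\P(\tilde L(\hat\bxi)>K)\le\exp(-K)$.
Hence $c_n\to\infty$ in probability, and $c^{\rm limit}$ does not exist for the unrestricted maximizer.

\end{document}
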